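\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Sig}{\breve{\mathbf{\Sigma}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gn}[1]{\|#1\|_{\mathrm g}}

\begin{document}

\title{\bf On the sharp threshold for estimating the spikes of a large volatility matrix from noisy high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Yao and Li showed that the spikes of the integrated covariance matrix (ICV) of $p$ assets can be recovered from $n$ noisy prices when $p=O(n^{1/3})$ and the volatility is independent of the driving Brownian motion. We determine how far such recovery can go. The critical scale is $p\asymp\sqrt n/\eta$, where $\eta$ is the noise level. At this scale we construct a strongly consistent estimator of every bounded spike above $b+2\vartheta^{1/2}b^{3/4}$. Here $b$ is the upper edge of the bulk, and $\vartheta$ is the limit of $p\eta/\sqrt n$ times the ratio of the $L^2$ and $L^1$ norms of the volatility path. The bulk, the volatility and the noise covariance are all unknown. We allow arbitrary leverage, dependent non-Gaussian noise, a growing number of spikes and pervasive factors. The threshold cannot be lowered: with a flat bulk and Gaussian noise, no procedure can consistently detect or estimate a spike below it. Beyond the critical scale the same is true of every bounded spike.
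\end{abstract}

\section{Introduction}

The large eigenvalues of the covariance matrix of asset returns measure the main sources of risk in a market, and intraday prices offer a way to estimate them day by day. Let the log-prices of $p$ stocks follow
\[
d\mb X_t=\bs\mu_t\,dt+\gamma_t\mb\Lambda\,d\mb W_t,\qquad t\in[0,1],
\]
where $\mb W$ is a $p$-dimensional standard Brownian motion, $\gamma$ is a scalar process and $\mb\Lambda$ is a constant matrix. This is Class $\mathcal C$ of Zheng and Li (2011). The {\em integrated covariance matrix} is
\[
\mathrm{ICV}=\int_0^1\gamma_t^2\,dt\cdot\Sig,\qquad \Sig=\mb\Lambda\mb\Lambda^T .
\]
Because of microstructure noise, the available data are
\[
\mb Y_i=\mb X_{i/n}+\bs\varepsilon_i,\qquad i=1,\dots,n .
\]
The spectrum of the ICV is assumed to consist of a {\em bulk}, with limiting distribution $H$, and some {\em spikes} outside it. The problem is to estimate the spikes.

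The standard remedy for the noise is pre-averaging (Jacod et al., 2009). Xia and Zheng (2018) form $m$ pre-averaged returns on disjoint windows and study their self-normalized covariance matrix $\mathcal B_m$. The main theorem of Shen, Yao and Li (2017) states that if $p/m\to y$, then a spike $\alpha$ with $\psi'(\alpha)>0$ produces an eigenvalue of $\mathcal B_m$ that converges to
\begin{equation}\label{psi}
\psi(\alpha)=\alpha+y\int\frac{t\alpha}{\alpha-t}\,dH(t).
\end{equation}
Inverting this relation as in Bai and Ding (2012) gives a consistent estimator. Their windows contain at least of order $n^{2/3}$ observations, so that the noise can be neglected, and this forces $p=O(n^{1/3})$. They also assume that $\gamma$ is independent of $\mb W$ and that the spikes are distinct, bounded and fixed in number.

The effective sample size under noise is of order $\sqrt n$ (Gloter and Jacod, 2001), so larger dimensions should be within reach. Xia and Zheng (2018) do treat $p\asymp\sqrt n$, with leverage through $o(p)$ coordinates of $\mb W$. Their result concerns the limiting spectral distribution, on which spikes leave no trace; see also Wang, Xia and Zhou (2019). Other methods rely on sparsity (Tao, Wang and Zhou, 2013) or on factors whose eigenvalues grow with $p$ (A\"it-Sahalia and Xiu, 2017; Chen, Mykland and Zhang, 2020). These works do not determine which bounded spikes can be estimated.

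For independent and identically distributed observations, the phase transition in the spiked model of Johnstone (2001) was found by Baik, Ben Arous and P\'ech\'e (2005) and Baik and Silverstein (2006). Bai and Yao (2012) treat a general bulk, and Onatski, Moreira and Hallin (2013) prove contiguity below the transition. The work closest to ours concerns independent observations with unequal noise levels. Hong et al.\ (2023) find the optimal weights for principal component analysis, and Behne and Reeves (2022) and Zhang and Mondelli (2024) obtain information-theoretic limits. In those papers everything except the low-rank signal is isotropic within groups or has a known separable covariance. For a flat bulk, our threshold is the one that their criterion suggests in the frequency domain. In the present problem, however, the bulk is an unknown full-rank matrix, the covariance is not separable, and the noise levels depend on a volatility path that is driven by the prices.

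Our contributions are as follows. We extend the recovery of spikes above the bulk from $p=O(n^{1/3})$ to $p\asymp\sqrt n/\eta$, where the noise has a first-order effect on the spectrum. In doing so we remove the independence between $\gamma$ and $\mb W$, and we allow multiple, numerous and unbounded spikes to be present. We then prove a matching lower bound over all procedures. Both the range of dimensions and the constant in the threshold are therefore optimal in the minimax sense.

Section 2 constructs the estimator and states the two theorems. Section 3 compares the estimator with $\mathcal B_m$, and Section 4 concludes. The proofs are in Appendices A and B.

\section{A threshold for the spikes of the ICV}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\lambda_1(\mb A)\ge\lambda_2(\mb A)\ge\cdots$ for the eigenvalues of a symmetric matrix. The eigenvalues of the ICV are $\alpha_1\ge\dots\ge\alpha_p$ and those of $\Sig$ are $\breve\alpha_1\ge\dots\ge\breve\alpha_p$. All objects may depend on $p$ and are defined on one probability space. Limits are taken as $p\to\infty$. Assumptions A1--A4 concern the prices and B1--B2 the spectrum. The constants $C_0>1$ and $\delta_0\in(0,1)$ are fixed.

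\begin{enumerate}
\item[A1.] $\mb\Lambda$ is deterministic and $\tr\Sig=p$. The processes $\bs\mu$ and $\gamma$ are progressively measurable in a filtration for which $\mb W$ is a Brownian motion. We have $1/C_0\le\gamma_t\le C_0$, and almost surely $\gamma$ converges uniformly to a c\`adl\`ag process $\gamma^*$.
\item[A2.] $|\bs\mu_t|^2\le C_0p$, and almost surely
\[
\lim_{\delta\downarrow0}\limsup_p\sup_{0<v\le\delta}\frac1p\int_0^{1-v}|\bs\mu_{t+v}-\bs\mu_t|^2dt=0 .
\]
\item[A3.] The noise is centered, strictly stationary and independent of $\mb W$. Its absolute regularity coefficient at lag $i$ is at most $p^{C_0}e^{-i/C_0}$. For a deterministic $\eta=\eta_p>0$ and all $\ell\ge1$, $i\ge0$,
\[
E|\bs\varepsilon_0|^\ell\le C_\ell(\eta\sqrt p)^\ell,\qquad \|\Cov(\bs\varepsilon_0,\bs\varepsilon_i)\|\le C_0\eta^2e^{-i/C_0},
\]
and the long-run covariance $\mb\Omega=\sum_{i\in\mathbb Z}\Cov(\bs\varepsilon_0,\bs\varepsilon_i)$ satisfies $\|\mb\Omega\|\le\eta^2$.
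\item[A4.] $p\eta/\sqrt n\to c\in(0,\infty)$ and $p^{1+\delta_0}\le n\le p^{1/\delta_0}$.
\item[B1.] The empirical spectral distribution of $\Sig$ converges weakly to $\breve H$, whose support has right endpoint $\breve b\in(0,\infty)$. For some $K=O(p/\log p)$ we have $\breve\alpha_{K+1}\to\breve b$.
\item[B2.] $\|\Sig\|\le C_0n/p$.
\end{enumerate}

The dependence of $\gamma$ on $\mb W$ is unrestricted. For a fixed noise level, A4 means $p\asymp\sqrt n$, and B2 then follows from $\tr\Sig=p$ after enlarging $C_0$. Put
\[
\zeta=\int_0^1(\gamma_t^*)^2dt,\qquad H(x)=\breve H(x/\zeta),\qquad b=\zeta\breve b,\qquad \vartheta=\frac{c\,\zeta^{1/2}}{\int_0^1\gamma_t^*\,dt}.
\]
For $x>b$ let $\beta=\beta(x)>0$ solve $\beta+2\vartheta^{1/2}\beta^{3/4}=x$, and define
\begin{equation}\label{rho}
\rho(x)=\frac{\vartheta}{2\sqrt\beta}\int\frac{5t^2+2t\beta+\beta^2}{(x-t)^2}\,dH(t),\qquad x_*=\inf\{x>b:\rho(x)<1\}.
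\end{equation}
The condition $\rho(\alpha)<1$ will take the place of $\psi'(\alpha)>0$. The estimator is built in three steps.

\medskip\noindent{\em Step 1: local frequencies.}
Let
\[
L=\lceil\sqrt{\log p}\,\rceil,\quad k=L^4,\quad k'=k-L^3,\quad h=k/n,\quad M=\lfloor n/(kL)\rfloor .
\]
For $a\le LM$ let $\bar{\mb Y}_a$ be the average of $\mb Y_{(a-1)k+1},\dots,\mb Y_{(a-1)k+k'}$, and put $\Delta\bar{\mb Y}_a=\bar{\mb Y}_{a+1}-\bar{\mb Y}_a$. On each block $B_l=((l-1)Mh,lMh]$ we take sine coefficients, following Rei\ss{} (2011) and Bibinger and Rei\ss{} (2014):
\[
\mb y_{lj}=\sqrt{\frac2{Mh}}\sum_{a=1}^{M-1}\sin\Big(\frac{\pi ja}M\Big)\Delta\bar{\mb Y}_{(l-1)M+a},\qquad 1\le l\le L,\quad 1\le j\le p .
\]

\noindent{\em Step 2: standardization.}
With $j_0=\lfloor\sqrt p\rfloor$, set
\[
\hat\gamma_l^2=\frac1{pj_0}\sum_{j\le j_0}|\mb y_{lj}|^2,\qquad \hat{\mb\Omega}=\frac{k'}{2LM}\sum_{a<LM}\Delta\bar{\mb Y}_a\Delta\bar{\mb Y}_a^T .
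\]
Let $\hat\eta$ be any positive statistic with $\hat\eta/\eta\to1$ almost surely. If $\eta^2=\|\mb\Omega\|$, Lemma \ref{prelim} shows that $\hat\eta=\|\hat{\mb\Omega}\|^{1/2}$ qualifies. To guard against volatility jumps, delete from $\{2,\dots,L-1\}$ the $\lceil\sqrt L\rceil$ indices with the largest $|\hat\gamma_{l+1}-\hat\gamma_{l-1}|$, and call the remaining set $\mathcal L$. Put
\[
\hat\zeta=\frac1L\sum_{l\in\mathcal L}\hat\gamma_l^2,\qquad
\hat\tau_l=\frac{\hat\zeta^{1/2}}{\hat\gamma_l},\qquad
\hat\nu_j=\frac{\pi\hat\eta Lj}{\sqrt n},\qquad
\hat\vartheta=\frac{p\hat\eta}{\sqrt n}\cdot\frac{\hat\zeta^{1/2}}{L^{-1}\sum_{l\in\mathcal L}\hat\gamma_l}.
\]
For $i=(l,j)$ in $\mathcal I=\mathcal L\times\{j_0+1,\dots,p\}$ define
\[
\mb z_i=\hat\tau_l\Big\{\mb y_i+\hat\nu_j(\mb I-\hat{\mb\Omega}/\hat\eta^2)_+^{1/2}\mb e_i'\Big\},\qquad s_i=(\hat\tau_l\hat\nu_j)^2,
\]
where the $\mb e_i'$ are simulated $N(\mb 0,\mb I)$ vectors, independent of each other and of everything else. Adding noise to equalize its level across assets is an idea of Xia and Zheng (2018, Remark 2.2). The vectors $\mb z_i$ are designed to imitate independent observations with covariance matrices $\mathrm{ICV}+s_i\mb I$.

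\medskip\noindent{\em Step 3: self-consistent weights.}
For a trial value $x>0$ let $\hat\beta$ solve $\hat\beta+2\hat\vartheta^{1/2}\hat\beta^{3/4}=x$. For $r\ge1/x$ put
\begin{equation}\label{weights}
u_i=\frac{(\hat\beta+s_i)^{-2}}{\sum_{i'\in\mathcal I}(\hat\beta+s_{i'})^{-2}},\qquad
\kappa=\sum_{i\in\mathcal I}u_is_i,\qquad
w_i=\frac{u_i}{1+pu_i\{(x+s_i)r-1\}},
\end{equation}
\[
\mb S(x,r)=\sum_{i\in\mathcal I}w_i\mb z_i\mb z_i^T-\kappa\mb I,\qquad
f(x,r)=\frac1p\sum_{a>p/L}\frac1{\{x-\lambda_a(\mb S(x,r))\}_+},
\]
with $1/0=\infty$. The weights decrease to zero as $r$ grows, so $f$ is nonincreasing in $r$ and eventually finite. Let
\[
\hat r(x)=\inf\{r\ge1/x:f(x,r)\le r\},\qquad \hat{\mb S}(x)=\mb S(x,\hat r(x)).
\]
Finally, fix an arbitrary upper limit $\bar x<\infty$ for the search and define, with $\sup\emptyset=0$,
\[
\hat\alpha_j=\sup\{x\in(0,\bar x]:\lambda_j(\hat{\mb S}(x))\ge x\}.
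\]
The number of spikes is not used. Our main result links the eigenvalues of $\hat{\mb S}(x)$ to those of the ICV.

\begin{thm}\label{main}
Under A1--A4 and B1--B2 the following hold almost surely.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ and all large $p$, simultaneously for $x\in[x_*+\epsilon,\bar x]$ and $j\le p$,
\[
\alpha_j\ge x+\epsilon\ \Longrightarrow\ \lambda_j(\hat{\mb S}(x))>x,\qquad
\alpha_j\le x-\epsilon\ \Longrightarrow\ \lambda_j(\hat{\mb S}(x))<x .
\]
\item[(ii)] $\displaystyle\max_{j\le p}\big|\hat\alpha_j\vee x_*-(\alpha_j\wedge\bar x)\vee x_*\big|\to0$.
\item[(iii)] $x_*\le\alpha_*:=b+2\vartheta^{1/2}b^{3/4}$, with equality if and only if $H=\delta_b$.
\end{enumerate}
\end{thm}

Thus, whatever the shape of the bulk, every spike with a limit in $(\alpha_*,\bar x]$ is estimated consistently, and no false spike appears at a fixed distance above $\alpha_*$. Eigenvalues larger than $\bar x$, such as that of a market factor, are reported as $\bar x$ in the limit and do not disturb the others.

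The level $\alpha_*$ cannot be improved. Fix a deterministic c\`adl\`ag path $\gamma^*$ with $\inf\gamma^*>0$, and put $b=\int_0^1(\gamma_t^*)^2dt$. Let $\mb X_0=\bs\mu=\mb 0$ and let the noise be i.i.d.\ $N(\mb 0,\eta^2\mb I)$. For $\alpha\ge b$ and a unit vector $\mb v$, let the spot covariance of $\mb X$ be
\begin{equation}\label{flat}
b^{-1}(\gamma_t^*)^2\,\{b\mb I+(\alpha-b)\mb v\mb v^T\}.
\end{equation}
The ICV then has bulk $\delta_b$ and one spike $\alpha$. Under A4 this model satisfies all the other assumptions. Let $P_\alpha$ be the law of $(\mb Y_1,\dots,\mb Y_n)$ when $\mb v$ is uniform on the sphere.

\begin{thm}\label{lower}
Suppose that A4 holds and $b<\alpha<\alpha_*$, or that $p\eta/\sqrt n\to\infty$ and $b<\alpha<\infty$. Then $P_\alpha$ and $P_b$ are mutually contiguous. Hence no test between them has both error probabilities tending to zero, and no estimator of the spike, randomized or not, is consistent under $P_\alpha$ for two different values of $\alpha$ in this range.
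\end{thm}

Together, the theorems show that $\alpha_*$ is the smallest function of $(b,\vartheta)$ above which spikes can be estimated in every model considered here. By the Cauchy--Schwarz inequality $\vartheta\ge c$, so for a given ICV any intraday variation of the volatility raises the threshold.

\section{Comparison with the pre-averaging estimator}

\noindent(a) {\em Qualitative comparison.}
Relation \eqref{psi} is the noiseless case of our estimating equation. Take $m$ vectors with $s_i=0$ in \eqref{weights}, so that $u_i=1/m$. Let $y=p/m$ and $r=\int(x-t)^{-1}dH(t)$. Then $1+y(xr-1)=\psi(x)/x$, and $\mb S(x,r)$ is $x/\psi(x)$ times the sample covariance matrix. The equation $\lambda_j(\mb S)=x$ says that the $j$th sample eigenvalue equals $\psi(x)$. The sum in \eqref{adm} below, which gives rise to $\rho(x)$, reduces to $1-\psi'(x)$ in the limit.

If A3 holds with a bounded noise level and $p=o(\sqrt n)$, it also holds with $\eta=c\sqrt n/p$ for any $c>0$. With $\hat\eta=\eta$ and $c$ small, $\alpha_*$ is as close to $b$ as we wish. So in the dimensions studied by Shen, Yao and Li, the restriction $\psi'(\alpha)>0$ comes from the long window and is not a limit of the data.

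\medskip\noindent(b) {\em Quantitative comparison.}
Shortening the window of $\mathcal B_m$ is not enough to reach $\alpha_*$. Consider \eqref{flat} with constant $\gamma^*$ and fixed $\eta$, so that $\vartheta=c$, and use windows of length $\theta\sqrt n$. Up to $o_P(1)$ in norm, $\mathcal B_m$ is the sample covariance matrix of $m\sim\sqrt n/(2\theta)$ independent Gaussian vectors with covariance $\mathrm{ICV}+3\eta^2\theta^{-2}\mb I$. By Baik and Silverstein (2006), its largest eigenvalue separates from the bulk if and only if
\[
\alpha-b>(b+3\eta^2\theta^{-2})\sqrt{2\theta c/\eta}.
\]
The right side is smallest at $\theta=3\eta/\sqrt b$, where it equals $\sqrt{8/3}\,(\alpha_*-b)$. For a given spike, our estimator therefore handles $8/3$ times as many assets as $\mathcal B_m$ with its best window.

\section{Conclusions}

Bounded spikes of the ICV can be estimated from noisy prices up to the dimension $p\asymp\sqrt n/\eta$, and in general not beyond it. At that scale the minimax threshold is $b+2\vartheta^{1/2}b^{3/4}$. Leverage does not raise it, and neither does ignorance of the bulk, the volatility or the noise covariance.

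Some questions remain. Theorem \ref{lower} concerns a flat bulk and Gaussian noise, and we do not claim that $x_*$ is optimal for each individual $H$. Shen, Yao and Li also allow spikes below the bulk or in its gaps, any bounded drift, and weaker moment and mixing conditions on the noise. These cases are not covered here. Our tuning sequences were chosen to keep the proofs short, and their finite-sample choice is not studied. Finally, the limiting distribution of $\hat\alpha_j$ is open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{main}}

Below, $C$ and $\delta$ are positive constants that do not depend on $p$ and may change from line to line. An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(p^{-D})$ for every $D$, uniformly in the deterministic parameters involved. By the Borel--Cantelli lemma, polynomially many such events hold together for all large $p$, almost surely. The principal submatrix of $\mb A$ on a set $J$ is $\mb A[J]$. The {\em dilation} of a rectangular matrix $\mb A$ is $\left(\begin{smallmatrix}\mb 0&\mb A\\ \mb A^T&\mb 0\end{smallmatrix}\right)$. The assumptions and the estimator are invariant under rotations, so we take $\Sig=\diag(\breve\alpha_a)$.

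Besides standard concentration inequalities we use three tools.

\begin{enumerate}
\item[T1.] Let $\mb X=\mb A_0+\sum_{i\ge1} g_i\mb A_i$, with deterministic symmetric $d\times d$ matrices $\mb A_i$ and independent standard normal $g_i$. Let $\sigma^2=\|\sum_{i\ge1}\mb A_i^2\|$, and let $\sigma_0^2$ be the norm of the covariance matrix of the entries of $\mb X$. For deterministic $\mb D\succ0$, with probability at least $1-e^{-t^2}$,
\[
\lambda_1(\mb X)\le\lambda_1\Big(\mb D^{-1}+\mb A_0+\sum_{i\ge1}\mb A_i\mb D\mb A_i\Big)+C\big\{(\sigma\sigma_0)^{1/2}(\log d)^{3/4}+\sigma_0t\big\}.
\]
This is Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023) combined with Lehner's formula (their Lemma 2.4), after adding a large multiple of $\mb I$ to $\mb A_0$.

\item[T2.] (Brailovskaya and van Handel, 2024, Section 2.2.) Let $\mb X$ be a deterministic symmetric $d\times d$ matrix plus a sum $\mb X'$ of independent centered symmetric matrices of norm at most $R$. Let $\mb G$ be a Gaussian matrix with the same mean and covariance as $\mb X$. Put $\sigma^2=\|E\mb X'^2\|$ and $\sigma_*^2=\sup_{|\mb a|=|\mb f|=1}E(\mb a^T\mb X'\mb f)^2$. With probability at least $1-de^{-t}$, the spectra of $\mb X$ and $\mb G$ are within Hausdorff distance
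\[
C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt).
\]
Moreover, $\|E\varphi(\mb X)-E\varphi(\mb G)\|\le C(R\sigma^2+R^3\log d)\|\varphi\|_{W^{5,1}}$.

\item[T3.] Let $\mb A$ be a random $p\times N$ matrix and $\mathcal E$ an event. Suppose that $P(\mb a^T\mb A\mb f>t,\mathcal E)\le e^{-t^2/(2\sigma^2)}$ for all unit vectors $\mb a,\mb f$ and $t>0$. Then
\[
P(\|\mb A\|>8\sigma\sqrt{p+N},\ \mathcal E)\le e^{-p-N},
\]
by a union bound over $1/4$-nets of sizes $9^p$ and $9^N$. The hypothesis holds if $\mb a^T\mb A\mb f$ is centered Gaussian with variance at most $\sigma^2$. It also holds if $\mb a^T\mb A\mb f$ is a Brownian stochastic integral whose quadratic variation is at most $\sigma^2$ on $\mathcal E$.
\end{enumerate}

We first simplify the noise. Let $\bs\xi_a=\sqrt{k'}\,\bar{\bs\varepsilon}_a/\eta$ and $\epsilon_0=\delta_0/8$. By A3, $\|\Cov(\bs\xi_a)-\mb\Omega/\eta^2\|\to0$ and $E|\bs\xi_a|^\ell\le C_\ell(kp)^{\ell/2}$. Successive averages are separated by $L^3$ observations. Their joint law is therefore within $np^{C_0}e^{-L^3/C_0}$ of the product law in total variation, and this is $O(p^{-D})$ for every $D$. Couple them with an independent sequence, truncate at norm $p^{1/2+\epsilon_0}/2$, and recenter. W.o.p.\ this changes all the $\bs\xi_a$ by one common vector, which cancels in $\Delta\bar{\mb Y}_a$. Their covariance changes by $o(1)$. After multiplying $\eta$ by $1+o(1)$, we may thus assume that the $\bs\xi_a$ are i.i.d., centered and independent of $\mb W$ and the $\mb e_i'$, with
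\begin{equation}\label{xi}
|\bs\xi_a|\le p^{1/2+\epsilon_0},\qquad \mb\Omega_0:=\Cov(\bs\xi_a)\preceq\mb I,\qquad \|\mb\Omega_0-\mb\Omega/\eta^2\|\to0 .
\end{equation}
Note also that $M\ge p^{1+4\epsilon_0}$ for large $p$. The proof of the theorem rests on four lemmas.

\begin{lemma}\label{sine}
We have $\mb y_{lj}=\int\phi_{lj}\,d\mb X+\nu_j\mb e_{lj}$, where
\[
\mb e_{lj}=-\sqrt{\frac2M}\sum_{a=1}^M\cos\frac{\pi j(a-1/2)}M\,\bs\xi_{(l-1)M+a}.
\]
The $\mb e_{lj}$ are uncorrelated with covariance $\mb\Omega_0$. The functions $\phi_{lj}$ are deterministic, orthogonal and supported in $B_l$. Uniformly in $l\le L$ and $j\le p$,
\[
1-o(1)\le\|\phi_{lj}\|_2\le1,\qquad \Big|\int\phi_{lj}\,dt\Big|\le\frac{\sqrt{2Mh}}j,\qquad \nu_j=(1+o(1))\frac{\pi\eta Lj}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_a(t)$ be the fraction of the observation times used in $\bar{\mb Y}_a$ that are at least $t$. Then $\Delta\bar{\mb X}_a=\int\chi_a\,d\mb X$ with $\chi_a=\Phi_{a+1}-\Phi_a$. This function equals $1-\Phi_a$ on $((a-1)h,ah]$, equals $\Phi_{a+1}$ on $(ah,(a+1)h]$, and vanishes elsewhere. Hence $\int\chi_a=h$. The Gram matrix of the $\chi_a$ is tridiagonal, with diagonal $h(1-2d_0)$ and off-diagonal $hd_0$, where $d_0=h^{-1}\int\Phi_1(1-\Phi_1)\le1/4$. Sine vectors diagonalize such a matrix. The functions
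\[
\phi_{lj}=\sqrt{2/(Mh)}\sum_{a=1}^{M-1}\sin(\pi ja/M)\,\chi_{(l-1)M+a}
\]
are therefore orthogonal, with squared norms $1-4d_0\sin^2(\pi j/2M)$. The bound on their integrals follows from $|\sum_a\sin(\pi ja/M)|\le M/j$. Summation by parts gives the noise term, with $\nu_j=2\eta\sin(\pi j/2M)/\sqrt{hk'}$. It remains to note that the cosine vectors are orthonormal and that $p/M\to0$.
\end{proof}

Let $\mb E$ have columns $\mb e_i$. Consider
\begin{equation}\label{N}
\mb N=\mb Q\,\mb E\diag(d_i),\qquad \|\mb Q\|\le1,\quad \max_id_i^2\le C/p,\quad \sum_id_i^2\le C,
\end{equation}
where $\mb Q$ and the $d_i$ are deterministic and $\mb Q$ has at most $p$ rows. Then $\mb N=\sum_a\mb Q\bs\xi_a\mb f_a^T$ with deterministic vectors satisfying $|\mb f_a|^2\le C/M$. By \eqref{xi} and Lemma \ref{sine}, its dilation has $d\le(L+1)p$ and
\begin{equation}\label{par}
R\le Cp^{1/2+\epsilon_0}M^{-1/2}\le Cp^{-\epsilon_0},\qquad \sigma\le C,\qquad \sigma_*\le Cp^{-1/2}.
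\end{equation}
With $t=\log^2p$, the Hausdorff distance in T2 is thus $o(1)$ w.o.p.

For a matrix $\mb A$ with columns indexed by pairs $(l,j)$, let $\mb A^{(q)}$ be the group of at most $2p$ columns with $q-1<Lj/p\le q$. Define
\[
\gn{\mb A}=p^{-1/2}\max_{q\le L}\|\mb A^{(q)}\|.
\]
The vectors $\mb g_i=\int\phi_i\,d\mb W/\|\phi_i\|_2$ are independent $N(\mb 0,\mb I)$. By T3, and by T2 for the groups of $\mb E$, we have w.o.p.
\begin{equation}\label{groups}
\gn{(\mb g_i)}+\gn{(\mb e_i)}+\gn{(\mb e_i')}\le C .
\end{equation}

\begin{lemma}\label{prelim}
Almost surely, $\|\hat{\mb\Omega}/\eta^2-\mb\Omega_0\|\to0$ and $\max_{l\in\mathcal L}\sup_{t\in B_l}|\gamma_t-\hat\gamma_l|\to0$. In particular $\hat\zeta\to\zeta$ and $\hat\vartheta\to\vartheta$.
\end{lemma}

\begin{proof}
Write $\hat{\mb\Omega}/\eta^2=(\mb A_1+\mb A_2)(\mb A_1+\mb A_2)^T$, where $\mb A_1$ has columns $(\bs\xi_{a+1}-\bs\xi_a)/\sqrt{2LM}$ and $\mb A_2$ comes from $\mb X$. The columns of $\mb A_1$ have squared norm at most $Cp^{-2\epsilon_0}$. The matrix Bernstein inequality, applied separately to odd and even $a$, gives $\|\mb A_1\mb A_1^T-\mb\Omega_0\|=o(1)$ w.o.p. The Gram matrix of the $\chi_a$ has norm at most $h$. Using T3 for the martingale part and the Frobenius norm for the drift, we get w.o.p.
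\[
\|\mb A_2\|^2\le\frac{Ck}{LM\eta^2}\big\{\|\Sig\|h(p+LM)+hp\big\}\le\frac{Ck^2p}n\to0,
\]
by A4 and B2. This proves the first claim.

The drift and the noise contribute $O(1/j_0)$ and $O(\nu_{j_0}^2)=O(L^2/p)$ to the mean square that defines $\hat\gamma_l^2$, by Bessel's inequality and \eqref{groups}. For the martingale part put $\Gamma(t,s)=\sum_{j\le j_0}\phi_{lj}(t)\phi_{lj}(s)$ and $\mb V_t=\mb\Lambda\int_0^t\Gamma(t,s)\gamma_s\,d\mb W_s$. It\^o's formula gives
\[
\sum_{j\le j_0}\Big|\mb\Lambda\int\phi_{lj}\gamma\,d\mb W\Big|^2-p\int\Gamma(t,t)\gamma_t^2\,dt=2\int\gamma_t\mb V_t^T\mb\Lambda\,d\mb W_t .
\]
For $\ell\ge2$ the Burkholder--Davis--Gundy inequality gives $(E|\mb V_t|^\ell)^{2/\ell}\le C_\ell\,p\int\Gamma(t,s)^2ds$. Also $\iint\Gamma^2\le j_0$ and $\|\mb\Lambda\|^2\le p$. A second application, with Minkowski's inequality, bounds the $L^\ell$ norm of the right side by $C_\ell\,p\sqrt{j_0}$. Hence, almost surely and uniformly in $l$,
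\[
\hat\gamma_l^2=j_0^{-1}\int\Gamma(t,t)\gamma_t^2\,dt+o(1).
\]
So $\hat\gamma_l$ is within $o(1)$ of the interval $[\inf_{B_l}\gamma^*,\sup_{B_l}\gamma^*]$.

Given $\sigma>0$, choose a step function within $\sigma$ of $\gamma^*$ in the uniform norm. For large $p$ we have $|\hat\gamma_{l+1}-\hat\gamma_{l-1}|\le3\sigma$ unless it jumps in $B_{l-1}\cup B_l\cup B_{l+1}$. The number of exceptions is bounded and we delete the $\lceil\sqrt L\rceil$ largest differences, so the inequality holds for all $l\in\mathcal L$. Three consecutive blocks eventually contain at most one jump. A jump inside a retained block therefore has size at most $6\sigma$, and $\gamma^*$ oscillates by at most $8\sigma$ on every retained block. This proves the second claim. The last one follows because the total length of the retained blocks tends to one.
\end{proof}

The next lemma concerns a matrix of Thouless--Anderson--Palmer type. Such matrices are used for inhomogeneous spiked Wigner models by Pak, Ko and Krzakala (2023) and Mergny, Ko and Krzakala (2024). Bandeira, Cipolloni, Schr\"oder and van Handel (2024) analyze them through Lehner's formula. We prove the version needed here.

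\begin{lemma}\label{tap}
Let $\mb F$ be a symmetric $d\times d$ matrix, $d\le p^2$, with nonnegative entries and zero diagonal. Suppose that
\[
\max_{i,j}F_{ij}\le C/p,\qquad \max_i(\mb F\mb 1)_i\le C,\qquad \mb 1^T\mb F\mb 1\le Cp,\qquad \|\mb F\|\le1-1/C .
\]
Let $\mb\Xi$ be symmetric with independent entries $\Xi_{ij}\sim N(0,F_{ij})$ for $i\le j$, and put $\mb T=\mb I+\diag(\mb F\mb 1)-\mb\Xi$. Then w.o.p.\ $\mb T\succeq\delta\mb I$ and $\max_i|(\mb T^{-1})_{ii}-1|\le p^{-1/4}$.
\end{lemma}

\begin{proof}
The rows of $\mb F$ have Euclidean norm $O(p^{-1/2})$, and $|\mb F\mb 1|=O(p^{1/2})$. So the entries of $\mb F^q\mb 1$ are $O(\|\mb F\|^{q-2})$ for $q\ge2$. Thus $\mb v=\sum_{q\ge0}\mb F^q\mb 1$ satisfies $1\le v_i\le C'$ and $\mb F\mb v=\mb v-\mb 1$. It also follows that $(\mb I-\theta\mb F)^{-1}$ has $\ell^\infty$ operator norm at most $C'$ for $0\le\theta\le1$.

Apply T1 to $-\mb T$ with $\mb D=\diag(1+\epsilon v_i)$ and $\epsilon=1/(2C'^2)$. The matrix on the right side of T1 is diagonal, with entries
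\[
(1+\epsilon v_i)^{-1}-1+\epsilon(v_i-1)\le-\epsilon+\epsilon^2v_i^2\le-\epsilon/2 .
\]
Since $\sigma=O(1)$ and $\sigma_0=O(p^{-1/2})$, taking $t=p^{1/4}$ proves the first claim. The same bound holds for $\mb T_\theta=\mb I+\theta\diag(\mb F\mb 1)-\sqrt\theta\,\mb\Xi$, simultaneously for all $\theta\in[0,1]\cap p^{-2}\mathbb Z$. With $\mb D=\mb I$, T1 also gives $\|\mb\Xi\|=O(1)$ w.o.p.

Let $\mb G=\mb T_\theta^{-1}$, and let $\mb G^{(i)}$ be the inverse of $\mb T_\theta$ with row and column $i$ removed. Both have norm at most $1/\delta$, and
\[
1/G_{ii}=1+\theta(\mb F\mb 1)_i-\theta\sum_{j,j'\ne i}\Xi_{ij}G^{(i)}_{jj'}\Xi_{ij'} .
\]
Given $\mb G^{(i)}$, the double sum is a quadratic form in standard normal variables, whose matrix is nonnegative definite with norm $O(1/p)$ and trace $O(1)$. By the Hanson--Wright inequality it is w.o.p.\ within $p^{-1/3}$ of $\sum_jF_{ij}G^{(i)}_{jj}$. Moreover,
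\[
\sum_{j\ne i}F_{ij}(G_{jj}-G_{jj}^{(i)})=\sum_{j\ne i}F_{ij}\frac{G_{ij}^2}{G_{ii}}\le\frac Cp\,\frac{(\mb G^2)_{ii}}{G_{ii}}\le\frac C{p\delta}.
\]
The vector with entries $\Delta_i=G_{ii}-1$ therefore satisfies
\[
\Delta_i/(1+\Delta_i)=\theta(\mb F\mb\Delta)_i+O(p^{-1/3}).
\]
If $\|\mb\Delta\|_\infty\le1/2$, inverting $\mb I-\theta\mb F$ gives $\|\mb\Delta\|_\infty\le C''(\|\mb\Delta\|_\infty^2+p^{-1/3})$. Now $\mb\Delta=\mb 0$ at $\theta=0$, and it changes by $O(1/p)$ between consecutive grid points. Induction along the grid gives $\|\mb\Delta\|_\infty\le2C''p^{-1/3}$ at $\theta=1$.
\end{proof}

To deal with leverage and with data-dependent weights, we compare the data with a finite family of models whose parameters are deterministic. A {\em configuration} consists of a set $\mathcal L\subset\{1,\dots,L\}$ of size at least $L/2$, numbers $\gamma_l^0\in[1/(2C_0),2C_0]$ for $l\in\mathcal L$, and a number $x^0\in(0,\bar x+1]$. All these numbers are multiples of $1/L$. There are at most $(CL)^{L+1}\le p$ configurations for large $p$.

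Define $\zeta^0,s_i^0,u_i^0,\kappa^0$ by the formulas of Section 2, with $(\gamma_l^0,\eta,x^0)$ in place of $(\hat\gamma_l,\hat\eta,x)$. Put $t_a=\zeta^0\breve\alpha_a$. For $\epsilon\in(0,1)$, call the configuration {\em $\epsilon$-admissible} if $x^0\ge t_{K+1}+\epsilon$ and
\begin{equation}\label{adm}
\sum_{a>K}\sum_{i\in\mathcal I}F_{ai}^2\le1-\epsilon,\qquad\text{where}\quad F_{ai}=\frac{u_i^0(t_a+s_i^0)}{x^0-t_a}.
\end{equation}
Constants may now depend on $\epsilon$ and $\bar x$. For admissible configurations,
\[
s_i^0\asymp(Lj/p)^2,\qquad u_i^0\asymp p^{-1}(1+Lj/p)^{-4},\qquad \kappa^0\le C .
\]
In particular $u_i^0(1+s_i^0)\le C/(pq^2)$ on the $q$th group. Summing squared norms over the groups gives, for every matrix $\mb A$,
\begin{equation}\label{sum}
\big\|\mb A\diag\{u_i^0(1+s_i^0)\}^{1/2}\big\|\le C\gn{\mb A}.
\end{equation}
Very large spikes are handled by the contraction $\mb P=\diag(P_a)$, where $P_a=\min\{1,(x^0+\kappa^0+1)/t_a\}^{1/2}$. It satisfies $\|\mb P\mb\Lambda\|\le C$. Set
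\[
\mb z_i^0=\sqrt{\zeta^0}\,\mb\Lambda\mb g_i+\sqrt{s_i^0}\,\{\mb e_i+(\mb I-\mb\Omega_0)^{1/2}\mb e_i'\},\qquad
w_i^0=\frac{u_i^0}{1+\sum_{a>K}F_{ai}},
\]
\[
\mb S^0=\sum_{i\in\mathcal I}w_i^0(\mb P\mb z_i^0)(\mb P\mb z_i^0)^T-\kappa^0\mb I .
\]
Finally, let $J_0=\{K+1,\dots,p\}$, $J_-=\{a:t_a\le x^0-\epsilon\}\supset J_0$ and $J_+=\{a:t_a\ge x^0+\epsilon\}$.

\begin{lemma}\label{ideal}
There is $\delta>0$ such that for every $\epsilon$-admissible configuration, w.o.p.\ $\|\mb S^0\|\le C$ and the following hold.
\begin{enumerate}
\item[(a)] For $J=J_-$ and for $J=J_0\cup J_+$, exactly $|J\cap J_+|$ eigenvalues of $\mb S^0[J]$ exceed $x^0+\delta$, and all the others are below $x^0-\delta$.
\item[(b)] $p^{-1}\tr(x^0\mb I-\mb S^0[J_0])^{-1}=p^{-1}\sum_{a>K}(x^0-t_a)^{-1}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the superscript $0$ from $x,s_i,u_i,w_i,\kappa$ and $\mb S$. Let $\mb Z$ have columns $\mb P\mb z_i^0$. The norm bound follows from $w_i\le u_i$, \eqref{groups} and \eqref{sum}.

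\medskip\noindent{\em Gaussian noise.}
First replace the $\mb e_i$ by independent $N(\mb 0,\mb\Omega_0)$ vectors. The norm bound still holds, by T3. The entries of $\mb Z$ are now independent and Gaussian, with variances $P_a^2(t_a+s_i)$. Let $\mb Z_0$ and $\mb Z_1$ consist of the rows in $J_0$ and in $J\setminus J_0$. Note that $P_a=1$ on $J_-$.

The matrix $(F_{ai})_{a>K,\,i\in\mathcal I}$ has entries at most $C/p$, row sums $(t_a+\kappa)/(x-t_a)\le C$, and column sums at most $C$. Its norm is at most $\sqrt{1-\epsilon}$ by \eqref{adm}. So Lemma \ref{tap} applies to its dilation, with $\Xi_{ai}=\{u_i/(x-t_a)\}^{1/2}Z_{ai}$. By the choice of $w_i$, the matrix of that lemma is
\[
\mb T=\mb D\begin{pmatrix}(x+\kappa)\mb I&-\mb Z_0\\-\mb Z_0^T&\diag(1/w_i)\end{pmatrix}\mb D,\qquad
\mb D=\diag\big((x-t_a)^{-1/2}\big)\oplus\diag\big(u_i^{1/2}\big).
\]
The two diagonal blocks of $\mb D\mb T^{-1}\mb D$ are $(x\mb I-\mb S[J_0])^{-1}$ and
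\[
\mb U=\{\diag(1/w_i)-\mb Z_0^T\mb Z_0/(x+\kappa)\}^{-1}.
\]
Lemma \ref{tap} thus gives (b), together with
\begin{equation}\label{U}
x\mb I-\mb S[J_0]\succeq\delta\mb I,\qquad 0\preceq\mb U\preceq C\diag(u_i),\qquad U_{ii}=(1+o(1))u_i .
\end{equation}

By the Woodbury identity, the Schur complement of $x\mb I-\mb S[J_0]$ in $x\mb I-\mb S[J]$ is $(x+\kappa)\mb I-\mb Z_1\mb U\mb Z_1^T$. Condition on $\mb Z_0$. For a unit vector $\mb f$, the entries of $\mb Z_1^T\mb f$ are independent and Gaussian with variances at most $C+s_i$. By \eqref{U}, $\mb f^T\mb Z_1\mb U\mb Z_1^T\mb f$ is a nonnegative Gaussian quadratic form whose matrix has norm $O(1/p)$ and trace $O(1)$. It deviates from its mean by more than $\epsilon/4$ with probability at most $2e^{-p/C}$. A $1/4$-net has at most $9^K=e^{o(p)}$ points. Hence w.o.p.\ the Schur complement is within $\epsilon/2$ in norm of its conditional mean. By \eqref{U}, that mean is diagonal with entries
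\[
x+\kappa-P_a^2(t_a+\kappa)+o(1).
\]
The main term equals $x-t_a$ if $P_a=1$, and is at most $-1$ otherwise. It is thus at least $\epsilon$ on $J_-$ and at most $-\epsilon$ on $J_+$. So the Schur complement has exactly $|J\cap J_+|$ negative eigenvalues and a bounded inverse. The same is true of $x\mb I-\mb S[J]$, by Sylvester's law of inertia, the block inversion formula and $\|\mb S\|\le C$. This is (a).

\medskip\noindent{\em General noise.}
Write the rows of $\mb Z\diag(w_i)^{1/2}$ in $J$ as $\mb A+\mb N$, where $\mb N$ is the contribution of the $\mb e_i$. It has the form \eqref{N} with $d_i^2=w_is_i$, and it is independent of $\mb A$. Let $\mb N'$ and $\mb N''$ be further independent centered Gaussian matrices with the covariance of $\mb N$. Put
\[
\mb M_\theta=\mb A+\mb N\cos\theta+\mb N'\sin\theta,\qquad 0\le\theta\le\pi/2 .
\]
Conditionally on $(\mb A,\mb N')$, T2 compares the dilation of $\mb M_\theta$ with that of $\mb A+\mb N''\cos\theta+\mb N'\sin\theta$. The latter matrix has the law of $\mb A+\mb N'$, which is the Gaussian case. By \eqref{par}, for each $\theta$, w.o.p.\ no singular value of $\mb M_\theta$ lies within some fixed distance of $\sqrt{x+\kappa}$. Since $\|\mb N\|+\|\mb N'\|\le C$ w.o.p., a grid of mesh $1/p$ extends this to all $\theta$ at once. By continuity, the number of singular values above $\sqrt{x+\kappa}$ is the same at $\theta=0$ and at $\theta=\pi/2$. This proves (a), with a smaller $\delta$.

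For (b), use the rows in $J_0$. Choose a smooth, even, compactly supported $\varphi$ such that
\[
\varphi(v)=(x+\kappa-v^2)^{-1}-(x+\kappa)^{-1}\quad\text{for }v^2\le x+\kappa-\delta,
\]
with $\|\varphi'\|_\infty+\|\varphi\|_{W^{5,1}}\le C$. Let $\Psi(\mb N)$ be $(2p)^{-1}$ times the trace of $\varphi$ applied to the dilation of $\mb A+\mb N$. By (a), w.o.p.\ it equals the left side of (b) minus $(p-K)/\{p(x+\kappa)\}$. The same holds for $\Psi(\mb N')$ in the Gaussian case.

Given $\mb A$, the means of $\Psi(\mb N)$ and $\Psi(\mb N')$ differ by $O(Lp^{-\epsilon_0})$, by T2. Changing one $\bs\xi_a$ perturbs the dilation by a matrix of rank at most two and norm at most $2R$. By Lidskii's inequality this changes $\Psi(\mb N)$ by at most $CR/p$. By \eqref{par}, the squares of these $LM$ bounds sum to $O(Lp^{2\epsilon_0-1})$. The bounded differences inequality then shows that $\Psi(\mb N)$ is w.o.p.\ within $o(1)$ of its conditional mean. So is $\Psi(\mb N')$, which by the Hoffman--Wielandt inequality is an $O(\sqrt L/p)$-Lipschitz function of standard normal variables. This proves (b).
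\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We start with (iii). Write
\[
\rho(x)=\frac\vartheta2\int\frac{5(t/\beta)^2+2t/\beta+1}{(\beta^{1/4}+2\vartheta^{1/2}-t\beta^{-3/4})^2}\,dH(t).
\]
This shows that $\rho$ is continuous and strictly decreasing on $(b,\infty)$. At $x=\alpha_*$ we have $\beta=b$, and the integrand is at most $2/\vartheta$, with equality only at $t=b$. So $\rho(\alpha_*)\le1$, with equality exactly when $H=\delta_b$. This gives (iii).

We turn to (i). For a configuration and a fixed $\sigma>0$, apply T3 to each group of the matrix with columns $\int\phi_i(t)(\gamma_t-\gamma_l^0)\,d\mb W_t$. It shows that w.o.p.
\begin{equation}\label{lev}
\max_{l\in\mathcal L}\sup_{B_l}|\gamma-\gamma_l^0|\le\sigma\quad\Longrightarrow\quad
\Big\|\Big(\int\phi_i(\gamma-\gamma_l^0)\,d\mb W\Big)_{i\in\mathcal I}\Big\|_{\mathrm g}\le14\sigma .
\end{equation}
No independence between $\gamma$ and $\mb W$ is needed here. Almost surely, for all rational $\epsilon$ and $\sigma$ and all large $p$, \eqref{groups} holds, \eqref{lev} holds for all configurations, and Lemma \ref{ideal} holds for all $\epsilon$-admissible ones. Fix such a sample point, at which the limits in A1, A2 and Lemma \ref{prelim} also hold and $\hat\eta/\eta\to1$. We may now choose the configuration as a function of the data.

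Let $\epsilon'>0$. For $x\in[x_*+\epsilon',\bar x]$, take the set $\mathcal L$ selected by the estimator, and round $\hat\gamma_l$ and $x$ to obtain $\gamma_l^0$ and $x^0$. All limits below are uniform in such $x$.

\medskip\noindent{\em Admissibility.}
By Lemma \ref{prelim}, $\zeta^0\to\zeta$, so $t_{K+1}\to b\le x_*$. In block $l$ the numbers $(s_{lj}^0)^{1/2}$ form an arithmetic progression with step $(1+o(1))\pi cL\zeta^{1/2}/(p\gamma_l^0)$. Its first term tends to zero and its last to infinity. Riemann summation gives, uniformly for bounded $t$,
\begin{align*}
\frac1p\sum_{i\in\mathcal I}\frac1{(\beta+s_i^0)^2}&\to\frac1{\pi\vartheta}\int_0^\infty\frac{dv}{(\beta+v^2)^2}=\frac1{4\vartheta\beta^{3/2}},\\
\frac1p\sum_{i\in\mathcal I}\frac{(t+s_i^0)^2}{(\beta+s_i^0)^4}&\to\frac1{\pi\vartheta}\int_0^\infty\frac{(t+v^2)^2}{(\beta+v^2)^4}\,dv=\frac{5t^2+2t\beta+\beta^2}{32\vartheta\beta^{7/2}} .
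\end{align*}
The value of $\beta$ used in $u_i^0$ tends to $\beta(x)$. Hence the sum in \eqref{adm} tends to $\rho(x)\le\rho(x_*+\epsilon')<1$. So for some rational $\epsilon<\epsilon'/2$, all our configurations are $\epsilon$-admissible when $p$ is large.

\medskip\noindent{\em Comparison with the data.}
By Lemma \ref{sine},
\begin{align*}
\mb z_i/\hat\tau_l={}&\int\phi_i\bs\mu\,dt+\mb\Lambda\int\phi_i(\gamma-\gamma_l^0)\,d\mb W+\gamma_l^0\|\phi_i\|_2\,\mb\Lambda\mb g_i\\
&+\nu_j\mb e_i+\hat\nu_j(\mb I-\hat{\mb\Omega}/\hat\eta^2)_+^{1/2}\mb e_i' .
\end{align*}
Let $\bar{\bs\mu}_l$ be the mean of $\bs\mu$ on $B_l$. Bessel's inequality and Lemma \ref{sine} give
\[
\sum_{i\in\mathcal I}\Big|\int\phi_i\bs\mu\,dt\Big|^2\le2\sum_l\int_{B_l}|\bs\mu_t-\bar{\bs\mu}_l|^2dt+\frac{Cp}{j_0}.
\]
The sum on the right is at most $\sup_{v\le Mh}\int_0^{1-v}|\bs\mu_{t+v}-\bs\mu_t|^2dt$, which is $o(p)$ by A2. The stochastic integrals in the second term have $\gn{\cdot}\to0$, by \eqref{lev} and Lemma \ref{prelim}. For the remaining terms, uniformly in $i$,
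\[
\hat\tau_l\gamma_l^0\|\phi_i\|_2\sim\sqrt{\zeta^0},\qquad \hat\tau_l\nu_j\sim\hat\tau_l\hat\nu_j\sim\sqrt{s_i^0},
\]
and $\|(\mb I-\hat{\mb\Omega}/\hat\eta^2)_+^{1/2}-(\mb I-\mb\Omega_0)^{1/2}\|\to0$. With \eqref{groups} and $\|\mb P\mb\Lambda\|\le C$, we conclude that
\begin{equation}\label{close}
\Big\|\Big(\mb P(\mb z_i-\mb z_i^0)/\sqrt{1+s_i^0}\Big)_{i\in\mathcal I}\Big\|_{\mathrm g}\to0 .
\end{equation}

Let $r(x)=\int(x-t)^{-1}dH(t)\ge1/x$. We have
\[
\sum_{a>K}F_{ai}=(p-K)u_i^0\{(x^0+s_i^0)r^0-1\},\qquad r^0=\frac1{p-K}\sum_{a>K}\frac1{x^0-t_a}\to r(x).
\]
Also $u_i/u_i^0\to1$ and $s_i/s_i^0\to1$ uniformly, and $pu_i^0(1+s_i^0)\le C$. So $\kappa-\kappa^0\to0$, and $w_i/w_i^0\to1$ uniformly whenever $r=r(x)+o(1)$. For such $r$, \eqref{sum} and \eqref{close} give
\begin{equation}\label{op}
\big\|\mb P\{\mb S(x,r)+\kappa\mb I\}\mb P-\kappa\mb I-\mb S^0\big\|\to0 .
\end{equation}
Since $P_a=1$ on $J_-$, it follows that $\|\mb S(x,r)[J_-]-\mb S^0[J_-]\|\to0$.

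\medskip\noindent{\em The fixed point.}
Take $r=r(x)$. By Lemma \ref{ideal}(a), $\mb S(x,r)[J_0]\preceq(x-\delta/2)\mb I$ for large $p$. Since $K\le p/L$ eventually, Cauchy interlacing and Lemma \ref{ideal}(b) give
\[
f(x,r(x))=p^{-1}\tr\{x\mb I-\mb S(x,r(x))[J_0]\}^{-1}+O(1/L)=r(x)+o(1).
\]
As $f$ is nonincreasing in $r$, we get $|\hat r(x)-r(x)|\le|f(x,r(x))-r(x)|\to0$. So \eqref{op} holds for $\hat{\mb S}(x)$.

\medskip\noindent{\em Conclusion.}
We have $t_j=(1+o(1))\alpha_j$ uniformly in $j$. If $\alpha_j\le x-\epsilon'$, then $\{j,\dots,p\}\subset J_-$. The min-max principle and Lemma \ref{ideal}(a) give
\[
\lambda_j(\hat{\mb S}(x))\le\lambda_1(\hat{\mb S}(x)[J_-])\le x-\delta+o(1).
\]
If $\alpha_j\ge x+\epsilon'$, then $j\le|J_+|$. Multiplying a nonnegative definite matrix on both sides by the contraction $\mb P$ cannot increase any of its ordered eigenvalues. By \eqref{op}, interlacing and Lemma \ref{ideal}(a),
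\[
\lambda_j(\hat{\mb S}(x))\ge\lambda_j(\mb S^0[J_0\cup J_+])-o(1)\ge x+\delta-o(1).
\]
This proves (i). It implies that, for large $p$ and all $j$, $\hat\alpha_j\le\min\{\bar x,(\alpha_j\vee x_*)+\epsilon'\}$. It also implies $\hat\alpha_j\ge(\alpha_j\wedge\bar x)-\epsilon'$ whenever $\alpha_j\wedge\bar x\ge x_*+2\epsilon'$. The maximum in (ii) is therefore eventually at most $2\epsilon'$, and $\epsilon'$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{lower}}

The notation of this appendix is local. Put $\mb Y_0=\mb 0$. Given $\mb v$, the returns $\mb Y_i-\mb Y_{i-1}$ are jointly Gaussian with covariance $\mathrm{ICV}\otimes\mb A+\eta^2\mb I\otimes\mb B$, where
\[
\mb A=\diag\Big(b^{-1}\int_{(i-1)/n}^{i/n}(\gamma_t^*)^2dt\Big),\qquad \mb f^T\mb B\mb f=\sum_{i<n}(f_{i+1}-f_i)^2+f_n^2 .
\]
Let $s_1,\dots,s_n$ be the eigenvalues of $\eta^2\mb A^{-1/2}\mb B\mb A^{-1/2}$. An invertible linear map that does not depend on $(\alpha,\mb v)$ turns the data into independent vectors with laws
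\begin{equation}\label{diagmodel}
N(\mb 0,\mb I+\omega_i\mb v\mb v^T),\qquad \omega_i=\frac{\alpha-b}{b+s_i},\qquad i=1,\dots,n .
\end{equation}

\begin{lemma}\label{weyl}
Under either hypothesis of Theorem \ref{lower}, $\limsup p^{-1}\sum_i\omega_i^2<1$.
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into a fixed number $Q$ of consecutive groups of sizes $n_q\sim n/Q$. Let $\bar g_q$ be the supremum of $(\gamma^*)^2/b$ over the time interval of group $q$. Delete from $\mb f^T\mb B\mb f$ the term $f_n^2$ and the terms that link different groups. Raise the entries of $\mb A$ in group $q$ to $\bar g_q/n$. By the min-max principle these changes do not increase any of the ordered $s_i$. The new eigenvalues are those of scaled path Laplacians:
\[
4n\eta^2\bar g_q^{-1}\sin^2(\pi j/2n_q),\qquad 0\le j<n_q,\quad q\le Q .
\]
Under A4 we have $p/n\to0$. Dominated convergence, with $\sin(\pi j/2n_q)\ge j/n_q$, gives
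\[
\frac1p\sum_i\frac1{(b+s_i)^2}\le\sum_{q\le Q}\frac{\bar g_q^{1/2}}{\pi cQ}\int_0^\infty\frac{dv}{(b+v^2)^2}+o(1)=\frac{Q^{-1}\sum_q\bar g_q^{1/2}}{4cb^{3/2}}+o(1).
\]
A c\`adl\`ag function is Riemann integrable. Letting $Q\to\infty$ after $p\to\infty$, we obtain
\[
\limsup\frac1p\sum_i\omega_i^2\le\frac{(\alpha-b)^2}{4\vartheta b^{3/2}}<1 .
\]
If $p\eta/\sqrt n\to\infty$, the same comparison with $Q=1$ gives $\sum_i\omega_i^2\le C(1+\sqrt n/\eta)=o(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
One direction uses a conditioned second moment, as in Perry et al.\ (2018). The other adapts the argument of Talagrand (2003) for the lower tail of a partition function.

The $p\times n$ matrix with columns \eqref{diagmodel} is a standard Gaussian matrix plus $\mb\Theta=\mb v(\sqrt{\omega_i}\,g_i)_{i\le n}^T$, where the $g_i$ are independent standard normal. Choose $\tau<1$ larger than the limit superior in Lemma \ref{weyl}, and let $\mathcal E=\{\sum_i\omega_i^2g_i^2\le\tau p\}$. The $\omega_i$ are bounded, so $P(\mathcal E)\to1$ by Chebyshev's inequality. The law $\tilde P$ of the data given $\mathcal E$ is thus within $o(1)$ of $P_\alpha$ in total variation. Its density with respect to $P_b$ is
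\[
\ell(\mb Z)=\tilde E\exp\{\langle\mb\Theta,\mb Z\rangle-\langle\mb\Theta,\mb\Theta\rangle/2\},
\]
where $\tilde E$ averages over $\mb\Theta$ given $\mathcal E$ and $\langle\cdot,\cdot\rangle$ is the trace inner product.

Let $\mb\Theta'$ be an independent copy, and put $V=\langle\mb\Theta,\mb\Theta'\rangle=(\mb v^T\mb v')\sum_i\omega_ig_ig_i'$. Fix $t>1$ with $t^2\tau<1$. Dropping the restriction on the $g_i'$ and integrating them out gives
\[
\tilde Ee^{tV}\le\frac{E\exp\{t^2\tau p(\mb v^T\mb v')^2/2\}}{P(\mathcal E)}\le\frac{(1-t^2\tau)^{-1/2}}{P(\mathcal E)} .
\]
The last step holds because the even moments of $\sqrt p\,\mb v^T\mb v'$ do not exceed those of a standard normal variable. Therefore
\[
E_b\ell^2=\tilde Ee^V\le C,\qquad E_b|\nabla\ell|^2=\tilde E(Ve^V)\le C .
\]
The first bound shows that $\tilde P$, and hence $P_\alpha$, is contiguous to $P_b$.

For the converse, the Paley--Zygmund inequality gives $P_b(\ell\ge1/2)\ge1/(4C)$. By Markov's inequality there is a constant $C'$ such that $\mathcal D=\{\ell\ge1/2,\ |\nabla\ell|\le C'\}$ has probability at least $1/(8C)$. Since $\log\ell$ is convex,
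\[
\log\ell(\mb Z)\ge-\log2-2C'\operatorname{dist}(\mb Z,\mathcal D).
\]
By Gaussian concentration this distance is tight under $P_b$, and so is $1/\ell$. Hence $P_b$ is contiguous to $\tilde P$ and to $P_\alpha$.

Contiguity is preserved by independent randomization, and it rules out a consistent test. An estimator that converges to $\alpha$ under $P_\alpha$ also converges to $\alpha$ under $P_b$, and so under $P_{\alpha'}$ for every $\alpha'$ in the stated range. This completes the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item A\"it-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. {\em J. Econometrics} 201.
\item Bai, Z. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. {\em Random Matrices Theory Appl.} 1.
\item Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. {\em J. Multivariate Anal.} 106.
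\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Ann. Probab.} 33.
\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. {\em J. Multivariate Anal.} 97.
\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. {\em Invent. Math.} 234.
\item Bandeira, A. S., Cipolloni, G., Schr\"oder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
\item Behne, J. K. and Reeves, G. (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. arXiv:2106.11950.
\item Bibinger, M. and Rei\ss, M. (2014). Spectral estimation of covolatility from noisy observations using local weights. {\em Scand. J. Stat.} 41.
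\item Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. {\em Geom. Funct. Anal.} 34.
\item Chen, D., Mykland, P. A. and Zhang, L. (2020). The five trolls under the bridge: principal component analysis with asynchronous and noisy high frequency data. {\em J. Amer. Statist. Assoc.} 115.
\item Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors I. {\em ESAIM Probab. Stat.} 5.
\item Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. {\em SIAM J. Math. Data Sci.} 5.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. {\em Stochastic Process. Appl.} 119.
\item Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. {\em Ann. Statist.} 29.
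\item Mergny, P., Ko, J. and Krzakala, F. (2024). Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\em Ann. Statist.} 41.
\item Pak, A., Ko, J. and Krzakala, F. (2023). Optimal algorithms for the inhomogeneous spiked Wigner model. arXiv:2302.06665.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. {\em Ann. Statist.} 46.
\item Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. {\em Ann. Statist.} 39.
\item Shen, K., Yao, J. and Li, W. K. (2017). On a spiked model for large volatility matrix estimation from noisy high-frequency data. arXiv:1702.03417.
\item Talagrand, M. (2003). {\em Spin Glasses: A Challenge for Mathematicians}. Springer.
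\item Tao, M., Wang, Y. and Zhou, H. H. (2013). Optimal sparse volatility matrix estimation for high-dimensional It\^o processes with measurement errors. {\em Ann. Statist.} 41.
\item Wang, M., Xia, N. and Zhou, Y. (2019). On the estimation of high-dimensional integrated covariance matrix based on high-frequency data with multiple transactions. arXiv:1908.08670.
\item Xia, N. and Zheng, X. (2018). On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations. {\em Ann. Statist.} 46.
\item Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.
\item Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. {\em Ann. Statist.} 39.
\end{list}

\end{document}
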